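# Noise, memory and the robustness of group reciprocity

Claude

*Autonomous unpublished manuscript*

*People who judge a group by its overall behavior cannot tell who let them down, or whether it was an accident. We ask which ways of responding to a group resist invasion by well-informed rivals when such accidents occur. For players who remember only the help received in the last round or two, we find the exact group size beyond which no cooperative rule survives. Players who keep an unlimited running balance of what they owe face no such limit.*

**Stewart and Raihani classified the strategies of group reciprocity that resist invasion, assuming linear residents, linear mutants and vanishing noise. We keep their invasion criterion but allow nonlinear residents, any error rate $0<\epsilon<1/2$, and arbitrary mutants who may observe the whole history of play. We classify the robust strategies among all those that respond to the help received in the last one or two rounds, and among those of longer recall that distinguish every value of their oldest observation. Apart from unconditional defection, they are linear up to a telescoping term. Their cooperation rates fill exactly the interval $[\epsilon/\rho,\,1-\epsilon/\rho]$, where $\rho$ is the robustness found by Stewart and Raihani. This gives a sharp limit on the group size $n$ for these strategies. For large $n$, any robust strategy of finite recall other than unconditional defection needs recall exponential in $\epsilon n^2$. In contrast, a linear strategy with an unbounded running balance robustly attains the highest feasible cooperation rate, $1-\epsilon$, at every group size.**

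## Introduction

Under group reciprocity, a player decides whether to help someone according to how much help she has received from that person's group. Stewart and Raihani [1] used this mechanism to model stereotyping. Their players help with probability $p_k=r+sk/n$ after receiving $k$ donations from a group of $n$. Their central analytical result is a classification: robust strategies are either fully cooperative with $s>1-\rho$, or fully non-cooperative with $s<1-\rho$. The explicit quantity $\rho$ falls like $n^{-2}$, and this drives their conclusion that coarse stereotypes tend to be negative.

That analysis covers a two-parameter family of residents and mutants, with vanishingly rare errors. It leaves open whether a threshold, some other response curve or a longer memory could do better. Later work on stereotypes has studied reputations under indirect reciprocity [2,3]. For two players, the reactive equilibria of additive games have been characterized [4], as have several classes of cooperative equilibria with longer memory [5]. Equilibria are also known for a population model in which each update uses a single observed action [6]. Those analyses rely on having just one co-player, or on linear dynamics. In a group with nonlinear responses, a deviation is distorted each time it passes between the residents.

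We show that, at any positive error rate, robustness against all mutants forces a responsive strategy to be linear on average. This holds for every strategy with one or two rounds of recall, and for an open dense set of strategies at every longer recall. It yields the exact range of robust cooperation rates and the exact largest group size for these strategies. Without errors, we extend the dichotomy of [1] to every one-round response curve, with a single neutral line as the only exception.

We then show that the remaining strategies of finite recall cannot escape the limit in large groups unless their recall is exponentially long. Finally, we show that a running balance removes the limit. The classification of [1] is the error-free case of this last result.

## Results

As in [1], a strategy is applied separately to each stereotype group, so we follow one pair of groups.

**Game dynamics with errors:** Two groups have $n\ge2$ members each. In every round, all players simultaneously decide which members of the other group they intend to help. Each intention is reversed independently with probability $\epsilon\in[0,1/2)$. A donation costs the donor $C>0$ and gives the recipient $B>C$. A player's *count* is the number of donations she receives in a round.

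A strategy with *recall* $M$ is any function $p:\{0,\dots,n\}^M\to[0,1]$. A player whose last $M$ counts were $k_1,\dots,k_M$, newest first, intends to help each member of the other group independently with probability $p(k_1,\dots,k_M)$. She therefore donates with probability

$$q=\epsilon+(1-2\epsilon)p .$$

Counts before the first round are zero. For $M=1$ we write $p_k$ for $p(k)$. We call $p\equiv0$ ALLD and $p\equiv1$ ALLC.

The *cooperation rate* $\Pi$ is the long-run expected frequency of donation when everyone uses the strategy. The corresponding stereotype warmth is $2\Pi-1$.

**Evolutionary robustness:** Place one mutant in one of the groups, which we call the in-group. The mutant may choose her intentions by any rule, using anything that happened in earlier rounds. Let $y_m$, $y_r$ and $y_g$ be the expected donation frequencies, over the first $T$ rounds, of the mutant, the other in-group members and the out-group.

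In the imitation process of [1], the mutant's payoff $\phi_m$ is compared with a weighted resident payoff $\phi_r$. Her own group has weight $\gamma$ and undisturbed groups have weight $\theta$, where

$$\gamma=\frac{n-1}{n-1+\alpha G},\qquad \theta=1-\gamma .$$

Here $G$ is the number of groups and $\alpha>0$ is the rate of out-group imitation. Thus $\phi_m=n(By_g-Cy_m)$ and $\phi_r=\gamma n(By_g-Cy_r)+\theta n(B-C)\Pi$, so that

$$\phi_m-\phi_r=n\left[\theta By_g+\gamma Cy_r-Cy_m-\theta(B-C)\Pi\right].\tag{1}$$

The mutant's *advantage* $\Delta$ is the upper limit of Eq. 1 as $T\to\infty$. She *invades* if $\Delta>0$, and the resident is *robust* if no mutant invades.

Define

$$\chi(s)=C(n-\theta)s^2+\theta Bs-Cn .\tag{2}$$

Since $\chi(-1)<0$, $\chi(0)<0$ and $\chi(1)>0$, this polynomial has one root $\lambda\in(0,1)$ and one root $\lambda_-<-1$. The robustness of [1, Eq. 30] is $\rho=1-\lambda$. With the other parameters fixed, $\rho\sim\alpha G(B/C-1)/(2n^2)$.

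**Robust responses are linear:** Call a strategy *regular* if $M\le2$, or if $k_M\mapsto p(k_1,\dots,k_M)$ is one-to-one for every choice of $k_1,\dots,k_{M-1}$. For $M\le2$ this is no restriction. For each larger $M$ it defines an open dense set, which includes every strictly increasing function of a positively weighted average of the remembered counts.

**Theorem 1.** *Let $0<\epsilon<1/2$. A regular strategy is robust if and only if it is ALLD, or there are a constant $\Pi_0$ and a function $\psi$ such that*

$$q(k_1,\dots,k_M)=\rho\,\Pi_0+(1-\rho)\frac{k_1}{n}+\psi(k_1,\dots,k_{M-1})-\psi(k_2,\dots,k_M).\tag{3}$$

*In the second case $\Pi=\Pi_0$. Such strategies exist if and only if $\rho\ge2\epsilon$, and their cooperation rates are exactly the numbers satisfying*

$$\frac{\epsilon}{\rho}\le\Pi\le1-\frac{\epsilon}{\rho}.\tag{4}$$

*For $M=1$, every strategy that is not robust is invaded by a mutant who uses only the previous round's counts in her own group.*

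For $M=1$ the $\psi$ terms cancel. Among all response curves, the only robust ones are therefore ALLD and the lines $p_k=r+sk/n$ with $s=(1-\rho)/(1-2\epsilon)$.

The condition $\rho\ge2\epsilon$ is equivalent to $\chi(1-2\epsilon)\ge0$, that is,

$$n(n-1+\alpha G)\le\frac{\alpha G\,(1-2\epsilon)\,(B/C-1+2\epsilon)}{4\epsilon(1-\epsilon)}.\tag{5}$$

When Eq. 5 holds, the warmest robust regular stereotype has warmth $1-2\epsilon/\rho$. When it fails, ALLD is the only robust regular strategy. For example, with $\alpha G=5$, $B/C=5$ and an error rate of one percent, Eq. 5 holds exactly when $n\le20$.

**Play without errors:** When $\epsilon=0$, full cooperation and full defection can be absorbing. Intermediate cooperation still forces linearity.

**Theorem 2.** *Let $\epsilon=0$ and $M=1$. Every robust strategy satisfies one of the following:*

1. *$p_0=0$, in which case $\Pi=0$;*
2. *$p_0>0$ and $p_n=1$, in which case $\Pi=1$;*
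3. *$p_k=r+(1-\rho)k/n$ with $0<r<\rho$, in which case $\Pi=r/\rho$.*

*Every strategy of type 3 is robust. So is every strategy of type 1 with $p_k\le(1-\rho)k/n$ for all $k$, and every strategy of type 2 with $p_k\le\rho+(1-\rho)k/n$ for all $k$.*

Type 3 is a boundary case not listed in [1]. All mutants are neutral against it.

**The cost of recall:** Strategies such as a threshold on a long moving average are not regular. Our next result needs no regularity assumption. Put

$$\kappa=1+\alpha G\,(B/C-1).$$

**Theorem 3.** *Let $0<\epsilon<1/2$, and let $p$ be any robust strategy of finite recall $M$ other than ALLD.*

*(a) If $n\ge40\kappa$, then*

$$M\ge\frac1{6n}\exp\left(\frac{\epsilon n^2}{16\kappa^2}\right).$$

*(b) If $p$ takes a value strictly between 0 and 1, then $n<\kappa/(2\epsilon)$.*

*(c) If $p$ takes only the values 0 and 1, then $B/C$ belongs to a countable set that depends only on $\epsilon$ and $\alpha G$.*

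For fixed $M$ and $\kappa$, part (a) limits the group size to $O\big(\sqrt{\log(1/\epsilon)/\epsilon}\big)$ as $\epsilon\to0$. This matches Eq. 5 up to the logarithmic factor. Parts (b) and (c) show that, for all but countably many ratios $B/C$, no finite recall supports robust cooperation once $n\ge\kappa/(2\epsilon)$.

**Carrying a balance:** Equation 3 can demand a donation probability outside $[\epsilon,1-\epsilon]$, which no player can deliver. A player can instead carry the undelivered part forward.

Fix $r$ and $s$ with $0\le r\le1$, $0\le r+s\le1$ and $|s|<1$. The *balance strategy* $(r,s)$ starts with balance $z=0$ and intention probability $r$. After a count $k$ it sets

$$w=z+r+s\,\frac{k/n-\epsilon}{1-2\epsilon},\qquad p=\min\{1,\max\{0,w\}\},\qquad z\leftarrow w-p,\tag{6}$$

and uses intention probability $p$ in the next round. The player needs to know the error rate. She observes only her own counts.

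**Theorem 4.** *Let $0\le\epsilon<1/2$. The balance strategy $(r,s)$ has cooperation rate $\Pi=\epsilon+(1-2\epsilon)r/(1-s)$. It is robust if and only if*

$$s=1-\rho,\qquad\text{or}\qquad r+s=1\ \text{ and }\ s>1-\rho,\qquad\text{or}\qquad r=0\ \text{ and }\ s<1-\rho .$$

*Otherwise it is invaded by ALLC or ALLD. In particular, the maximal rate $\Pi=1-\epsilon$ is attained by a robust strategy for every $n\ge2$ and every $B>C$.*

When $\epsilon=0$ the balance stays at zero, and Eq. 6 is the strategy of [1]. Theorem 4 then gives their classification for $|s|<1$, with the neutral line added, against arbitrary mutants.

The balance is unbounded. A bounded version with $O(\log n)$ bits comes within any prescribed inverse power of $n$ of both robustness and maximal cooperation, with the other parameters fixed (see Supplementary Information).

## Discussion

In [1], linearity is a modelling choice and $\rho$ measures the width of a window of slopes. Theorem 1 shows that, for regular strategies under noise, linearity follows from robustness. It also gives $\rho$ a second meaning: $\rho/2$ is the largest error rate at which any such strategy other than ALLD is robust.

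The form of memory matters. Among regular strategies, remembering more rounds does not improve Eq. 4 at all. A running balance removes the constraint, because it never discards an unpaid debt or an unused credit. The idea resembles favor counting in repeated games [7].

Our results have three limitations. First, the exclusion of nonlinear residents uses mutants who can see other players' counts. For one-round strategies they need only their own group's experience, which is also the information used in a variant in the supplement of [1]. We do not claim the same exclusion if mutants see only their own counts. Second, the impossibility results concern exact robustness, so the invader's advantage may be small. We do not compute the long-run distribution of the imitation process. Third, we do not know whether Eq. 3 is necessary for non-regular strategies, for which we prove only Theorem 3.

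## Methods

Here we prove Theorems 1, 2 and 4. Theorem 3 is proved in the Supplementary Information.

**Advantage against a linear resident:** For a constant $\Pi_0$, define

$$e_r=y_r-\Pi_0-\lambda(y_g-\Pi_0),\qquad e_g=y_g-\Pi_0-\lambda\left(\frac{(n-1)y_r+y_m}{n}-\Pi_0\right).$$

These measure how far the residents in each group depart from a linear response of slope $\lambda$ to the help they receive. Using $\chi(\lambda)=0$, Eq. 1 becomes

$$\phi_m-\phi_r=n\left[\frac{Cn}{\lambda}e_g+C(n-\theta)e_r+\theta(B-C)(\Pi_0-\Pi)\right].\tag{7}$$

Suppose Eq. 3 holds. Its $\psi$ terms telescope along every sequence of counts, so $e_r$ and $e_g$ are $O(1/T)$ against every mutant. With no mutant present, the same calculation gives $\Pi=\rho\Pi_0+\lambda\Pi$, so $\Pi=\Pi_0$. Hence $\Delta=0$ for every mutant. This is the mechanism behind equalizer and zero-determinant strategies [8,9].

Against a constant resident, Eq. 1 equals $nC(\Pi-y_m)$. So ALLD is robust, and it invades every other constant strategy. It remains to prove necessity in Theorem 1 for non-constant strategies.

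**Indifference of the mutant:** Call the mutant player 1 and her group-mates $2,\dots,n$. A player's *history* $h_i$ is her list of $M$ counts. Let $h$ list all $2n$ histories, and let $x$ list all except $h_1$. Primes denote values in the next round.

Let $\bar q_I(x)$ be the mean donation probability of players $2,\dots,n$, and let $\bar q_O(x)$ be that of the out-group. For an intention $u\in\{0,1\}^n$ of the mutant, put $\bar u=\epsilon+(1-2\epsilon)\sum_j u_j/n$. Then Eq. 1 is the expected time average of

$$d(x,u)=n\left[\theta B\bar q_O+\gamma C\bar q_I-C\bar u-\theta(B-C)\Pi\right].$$

Let $\mathcal U$ be the set of intentions that the resident strategy uses with positive probability after at least one history.

In Lemmas 1–4 we assume that $p$ is robust and that the chain of states $h$, with everyone using $p$, is irreducible. Irreducibility always holds when $\epsilon>0$, since every list of counts then has positive probability in every round.

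**Lemma 1.** *There is a function $V$ such that, for all $x$ and $u$,*

$$V(x)\ge d(x,u)+E[V(x')\mid x,u],\tag{8}$$

*with equality whenever $u\in\mathcal U$.*

This is an average-reward optimality equation [10]. The resulting indifference is of the kind found in belief-free equilibria [11] and in [4].

*Proof.* By symmetry, every player donates at rate $\Pi$ under the stationary distribution of the resident chain. So $d$ has stationary mean zero. By irreducibility the Poisson equation has a solution: there is a function $H$ such that

$$g(h,u)=d(x,u)+E[H(h')\mid h,u]-H(h)$$

has mean zero at each $h$ when $u$ is drawn from the resident strategy. Against any mutant, the expected time averages of $g$ and $d$ differ by $O(1/T)$.

Suppose $g(h^*,u^*)>0$. Consider a mutant who follows $p$, except that at $h^*$ she switches to $u^*$ with probability $1/2$. Every resident transition keeps at least half its probability, so the chain remains irreducible. It visits $h^*$ with positive frequency and the mutant invades, a contradiction.

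Thus $g\le0$, with equality for the intentions the resident uses at $h_1$. Therefore

$$H(h)=\max_u\big\{d(x,u)+E[H(h')\mid h,u]\big\}.$$

Given $x$ and $u$, the law of the new counts does not depend on $h_1$. If $H$ depends on only the newest $m\ge1$ entries of $h_1$, the right side depends on only the newest $m-1$. Descending from $m=M$ shows that $H(h)=V(x)$ for some $V$. Since every $h_1$ can be paired with every $x$, equality holds throughout $\mathcal U$. ∎

For $M=1$, the transition operator sends functions of in-group counts to functions of out-group counts, and vice versa. The resident's expected value of $d$ is a sum of two such functions, so $H$ can be chosen to have the same form. Then $g$ depends only on $u$ and the in-group counts, and the deviation above can be triggered by those counts alone. Since $g\le0$ implies robustness, this proves the last sentence of Theorem 1.

**Exchanging roles:** Recipients do not know who helped them. The mutant and a group-mate can therefore exchange behavior without affecting any count. Put $c=Cn(n-\theta)/(n-1)$.

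**Lemma 2.** *Suppose $x$ and $\tilde x$ differ only in the history of one in-group resident $i$, which is $h_i$ in $x$ and $\tilde h_i$ in $\tilde x$. Let $h_i^t$ and $\tilde h_i^t$ be these histories updated with the next $t$ counts received by $i$. Then*

$$V(x)-V(\tilde x)=c\sum_{t=0}^{M-1}E\left[q(h_i^t)-q(\tilde h_i^t)\right],\tag{9}$$

*where play starts from $x$ and the mutant uses intention probability $p(\tilde h_i^t)$ at time $t$.*

*Proof.* Run a second game from $\tilde x$, in which the mutant uses $p(h_i^t)$. Couple the games by exchanging the donations of players 1 and $i$. All counts agree, so the states coincide after $M$ rounds.

Equation 8 holds with equality in both games. At time $t$, their expected values of $d$ differ by $n[C+\gamma C/(n-1)]=c$ times $E[q(h_i^t)-q(\tilde h_i^t)]$. Summing over $t$ gives Eq. 9. ∎

We next extend the indifference of one player to her whole group. Let $Q$ be the set of values of $q$. For $a\in[0,1]^n$, let $E_a$ denote expectation over one round in which in-group member $i$ donates to each recipient independently with probability $a_i$, regardless of her history. The out-group follows $q$. Write $\bar a$ for the mean of $a$.

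**Lemma 3.** *If $p$ is regular, then for every $x$ and every $a\in Q^n$,*

$$V(x)-E_a[V(x')\mid x]=n\left[\theta B\bar q_O+C(n-\theta)\bar q_I-Cn\bar a-\theta(B-C)\Pi\right].\tag{10}$$

*Proof.* Set

$$\Gamma_x(a)=E_a[V(x')\mid x]-Cn\sum_{i=1}^n a_i .$$

This is a polynomial of degree at most $n$ in each $a_i$. It is symmetric in $a$, because $x'$ records counts and not donors. For $b,\tilde b\in Q$, let

$$D_x(a_2,\dots,a_n)=\Gamma_x(b,a_2,\dots,a_n)-\Gamma_x(\tilde b,a_2,\dots,a_n).$$

Equality in Eq. 8 gives $D_x(q(h_2),\dots,q(h_n))=0$. We claim that $D_x$ vanishes on all of $Q^{n-1}$.

Suppose first that $p$ is one-to-one in its oldest argument. The oldest entries of $h_2,\dots,h_n$ are absent from $x'$, so they do not affect the polynomial $D_x$. Varying them shows that $D_x$ vanishes on a product of sets of size $n+1$. By the degree bound it is identically zero.

Suppose instead that $M\le2$. It suffices to show that $D_x$ does not depend on $h_2,\dots,h_n$ at all. For $M=1$ this is immediate. For $M=2$, write $k_i$ for the newest entry of $h_i$. Lemma 2, applied to each in-group resident, gives

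$$V(x)=c\sum_{i=2}^n\big[q(h_i)+E\,q(K,k_i)\big]+U(x_O).$$

Here $x_O$ lists the out-group histories, $U$ is some function, and $K$ is the count an in-group member is about to receive. The law of $K$ depends only on $x_O$. In the corresponding expression for $V(x')$, the only terms involving the old histories $h_2,\dots,h_n$ are $c\,q(k_i',k_i)$. Their expectations do not depend on $a$, so they cancel in $D_x$. This proves the claim.

On $Q^n$, therefore, $\Gamma_x$ does not depend on its first argument. By symmetry it is constant there. Take $a^0=(b,q(h_2),\dots,q(h_n))$ with $b\in Q$. Equality in Eq. 8 and the constancy of $\Gamma_x$ give, respectively,

$$V(x)-E_{a^0}V(x')=n\left[\theta B\bar q_O+\gamma C\bar q_I-Cb-\theta(B-C)\Pi\right],$$

$$E_{a^0}V(x')-E_aV(x')=Cn\left[b+(n-1)\bar q_I-n\bar a\right].$$

Their sum is Eq. 10. ∎

**A relay of groups:** In Eq. 10 the donations $a$ are no longer tied to the in-group's histories. This lets us unfold the feedback between the two groups into a one-way chain.

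**Lemma 4.** *If $p$ is regular and non-constant, then Eq. 3 holds with $\Pi_0=\Pi$.*

*Proof.* Consider auxiliary groups $0,1,2,\dots$, each of size $n$, in which group $\ell$ donates only to group $\ell+1$. Group 0 follows a prescribed sequence $a^{(t)}\in Q^n$ of period $\tau\ge M$. Every other player applies $q$ to the counts she receives from the preceding group. The expected donation probability in group $\ell$ is periodic after $\ell M$ rounds, so it has a long-run mean $y_\ell\in[0,1]$.

Apply Eq. 10 with group $\ell+1$ as the out-group and with $n-1$ members of group $\ell+2$ as players $2,\dots,n$. Take $a$ to be the current donation probabilities of group $\ell$, which lie in $Q^n$. Conditional on the past, the histories in $x$ evolve exactly as under $E_a$. Taking expectations and averaging over time, the left side telescopes. We obtain

$$C(n-\theta)(y_{\ell+2}-\Pi)+\theta B(y_{\ell+1}-\Pi)-Cn(y_\ell-\Pi)=0\qquad(\ell\ge0).$$

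This recurrence has characteristic polynomial $\chi$, so $y_\ell-\Pi=c_+\lambda^\ell+c_-\lambda_-^\ell$ for some constants $c_\pm$. The sequence is bounded and $|\lambda_-|>1$, so $c_-=0$. In particular,

$$y_1=\rho\Pi+\lambda y_0 .\tag{11}$$

Put $\xi(k_1,\dots,k_M)=q(k_1,\dots,k_M)-\rho\Pi-\lambda k_1/n$. Let $K_1,\dots,K_\tau$ be independent, with $K_t$ a sum of independent Bernoulli variables of means $a_1^{(t)},\dots,a_n^{(t)}$. Since $\tau\ge M$, Eq. 11 says that

$$E\sum_{t=1}^{\tau}\xi(K_t,K_{t-1},\dots,K_{t-M+1})=0,$$

with indices taken modulo $\tau$.

The left side is affine in each of the $n\tau$ variables $a_i^{(t)}$. It vanishes on $Q^{n\tau}$, and $|Q|\ge2$, so it vanishes identically. Setting the variables to 0 or 1 shows that $\xi$ sums to zero around every periodic sequence of counts. Periods shorter than $M$ are covered by repetition.

Now form the directed graph whose vertices are lists of $M-1$ counts, with an edge of weight $\xi(k_1,\dots,k_M)$ from $(k_2,\dots,k_M)$ to $(k_1,\dots,k_{M-1})$. It is strongly connected, and every closed walk has weight zero. The weight of a walk from a fixed vertex therefore depends only on its endpoint. Taking this weight as $\psi$ gives Eq. 3. ∎

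To finish Theorem 1, evaluate Eq. 3 at $(0,\dots,0)$ and $(n,\dots,n)$. Since $\epsilon\le q\le1-\epsilon$, we obtain $\rho\Pi\ge\epsilon$ and $\rho\Pi+1-\rho\le1-\epsilon$. These inequalities are Eq. 4, which can be satisfied exactly when $\rho\ge2\epsilon$. Conversely, every $\Pi$ in that interval is attained by the feasible one-round strategy with $q(k)=\rho\Pi+(1-\rho)k/n$. ∎

**The error-free game:** We now prove Theorem 2. With $M=1$, resident play splits into two independent *threads*. In one, the in-group donates in odd rounds and the out-group in even rounds. In the other, the roles are reversed. Each thread is a Markov chain on the list of counts of the current recipients.

From any list, a thread can reach a constant list in one step, since all players with $p_k>0$ may help everyone. It can then reach $\mathbf 0=(0,\dots,0)$ or $\mathbf n=(n,\dots,n)$. There are four cases.

*Case 1: $p_0=0$.* Nobody ever helps, so $\Pi=0$.

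*Case 2: $p_0>0$ and $p_n=1$.* The state $\mathbf n$ is absorbing and accessible from every state, so $\Pi=1$.

*Case 3: $p_0>0$, $p_n<1$ and $(p_0,p_n)\ne(1,0)$.* The states $\mathbf 0$ and $\mathbf n$ communicate. At least one of $p_0,p_n$ lies in $(0,1)$, and from the corresponding state every list is accessible in one step. Each thread is thus irreducible and aperiodic, so the joint chain is irreducible. A robust $p$ cannot be a positive constant, so Lemma 4 applies and gives type 3.

*Case 4: $(p_0,p_n)=(1,0)$.* Residents all help in odd rounds and never in even rounds, so $\Pi=1/2$. If $p_{n-1}=0$, an ALLD mutant changes nobody else's behavior and invades.

If $p_{n-1}>0$, let the mutant withhold all help in round 1 and follow $p$ afterwards. The disturbed thread almost surely returns to alternating between $\mathbf 0$ and $\mathbf n$. If it returns in its original phase, her long-run advantage is zero. With positive probability the whole out-group helps everyone in round 2, and the phase is reversed. In the reversed phase $y_g\to1$ and $y_r,y_m\to0$, giving advantage $n\theta(B+C)/2>0$. So no strategy in Case 4 is robust.

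For the converse statements, take $\Pi_0=\Pi$ in Eq. 7. Each listed strategy satisfies $p_k\le\rho\Pi+\lambda k/n$. Hence $e_r$ and $e_g$ are bounded above by $O(1/T)$, and $\Delta\le0$. ∎

**Growth of the balance:** We now prove Theorem 4, using a squared-distance estimate as in Blackwell's approachability argument [12].

Consider any resident. Condition on the past and on the current intentions of her $n$ potential donors, and let $f$ be the fraction who intend to help her. Then

$$\frac{k/n-\epsilon}{1-2\epsilon}=f+\zeta,\qquad E\zeta=0,\qquad E\zeta^2=v:=\frac{\epsilon(1-\epsilon)}{n(1-2\epsilon)^2}.$$

The absolute value of the new balance is the distance from $w$ to $[0,1]$. Since $r+sf\in[0,1]$,

$$|z_{t+1}|\le|z_t+s\zeta|,\qquad\text{and so}\qquad Ez_{t+1}^2\le Ez_t^2+v .\tag{12}$$

Thus $E|z_T|\le\sqrt{vT}$, whatever the other players do.

Sum Eq. 6 over time, and put $\Pi_0=\epsilon+(1-2\epsilon)r/(1-s)$. The expected frequencies with which this resident gives and receives help satisfy

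$$y_{\rm given}-\Pi_0=s\,(y_{\rm received}-\Pi_0)+o(1).\tag{13}$$

With no mutant present, this gives $\Pi=\Pi_0$. With a mutant, it gives

$$y_r-\Pi=s(y_g-\Pi)+o(1),\qquad y_g-\Pi=s\left(\frac{(n-1)y_r+y_m}{n}-\Pi\right)+o(1).$$

Solving these equations and substituting into Eq. 1,

$$\phi_m-\phi_r=\frac{n\,\chi(s)}{n-(n-1)s^2}\,(y_m-\Pi)+o(1).$$

For $|s|<1$ the coefficient has the sign of $s-\lambda$. The mutant's frequency $y_m$ lies in $[\epsilon,1-\epsilon]$, and ALLD and ALLC attain the endpoints.

If $s=\lambda$, every mutant is neutral. If $s>\lambda$, the resident is robust exactly when $\Pi=1-\epsilon$, that is, $r+s=1$. If $s<\lambda$, it is robust exactly when $\Pi=\epsilon$, that is, $r=0$. ∎

## Supplementary Information

This supplement contains the proof of Theorem 3 and the analysis of bounded balances.

### Strategies with arbitrary recall

Let $p$ be as in Theorem 3. It is not constant, and Lemmas 1 and 2 apply. The intention $\mathbf 1$, to help everyone, belongs to $\mathcal U$.

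For part (a), we bound the range of $V$ above in terms of $M$. We then show that this range must be exponentially large if every donation is to be worth its cost. The second step is a variant of the level-one inequality for Boolean functions [13]. Related bounds on individual influence limit cooperation in other large noisy games [14–16].

**The range of $V$:** Assume $n\ge40\kappa$. Then

$$n\theta(B/C-1)\le\frac{n(\kappa-1)}{n-1}\le\kappa .$$

Put $A=Cn^2M$, so that $|d|\le C(n+\kappa)\le A$. By Lemma 2, changing all the in-group histories changes $V$ by at most $(n-1)cM\le A$.

Fix a list $x_I^0$ of in-group histories, and let $V_0(x_O)=V(x_I^0,x_O)$. Equality in Eq. 8 with $u=\mathbf 1$ gives

$$|V_0(x_O)-EV_0(x_O')|\le2A,$$

where $x_O'$ is obtained by appending counts drawn from a fixed distribution. After $M$ such steps, the law of the out-group histories no longer depends on their starting value. So $V_0$ is within $2MA$ of a constant, and $V$ is within $3MA$ of it. Hence

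$$\max V-\min V\le R:=6Cn^2M^2 .\tag{14}$$

**Incentives at the best state:** Choose $x$ maximizing $V$. Let the mutant play $\mathbf 1$, and put $Y=V(x)-V(x')\in[0,R]$. By Lemma 1, $EY=d(x,\mathbf 1)$. Since $\bar q_O\le1-\epsilon$ and $\Pi\ge\epsilon$,

$$0\le EY\le n(1-2\epsilon)\left[\theta(B-C)-\frac{\gamma C}{n-1}\sum_{i=2}^n\big(1-p(h_i)\big)\right].$$

It follows that

$$EY\le\mu:=C\kappa(1-\epsilon),\qquad \sum_{i=2}^n\big(1-p(h_i)\big)\le\kappa-1 .\tag{15}$$

Fix an out-group member $j$. Let $Y_0$ and $Y_1$ be the conditional means of $Y$ given that the mutant's donation to $j$ is absent or present. Changing her intention towards $j$ to "withhold" raises $d$ by $C(1-2\epsilon)$ and changes $EY$ by $(1-2\epsilon)(Y_0-Y_1)$. Equation 8 therefore gives $Y_0-Y_1\ge C$. If $X_j$ is the indicator that her intended donation to $j$ fails, then

$$E[Y(X_j-\epsilon)]=\epsilon(1-\epsilon)(Y_0-Y_1)\ge\epsilon(1-\epsilon)C .$$

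Let $m_j\ge1$ be the number of in-group members who intend to help $j$, and let $F_j$ be the fraction of them who fail. Condition on all intentions, on the number of these failures, and on all other errors. This determines $Y$. By symmetry, the conditional mean of $X_j$ is $F_j$. Therefore $S=\sum_j(F_j-\epsilon)$ satisfies

$$E[YS]\ge n\epsilon(1-\epsilon)C .\tag{16}$$

**Concentration:** Put $\eta=n/(4\kappa)$. Given $m_j$, the variable $m_jF_j$ is binomial with parameters $m_j$ and $\epsilon$. If $m_j\ge n/2$, the inequality $e^b-1-b\le b^2$ on $[0,1]$ gives

$$E\left[e^{\eta(F_j-\epsilon)}\mid m_j\right]\le e^{\epsilon\eta^2/m_j}\le e^{2\epsilon\eta^2/n}.$$

By Eq. 15, $n-m_j$ is a sum of independent indicators with total mean at most $\kappa$. So $Ee^{3(n-m_j)}\le e^{(e^3-1)\kappa}\le e^{n/2}$, and Markov's inequality gives $\Pr(m_j<n/2)\le e^{-n}$. This event contributes at most $e^{\eta-n}\le e^{-n/2}$ to $Ee^{\eta(F_j-\epsilon)}$. The $F_j$ are independent, so

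$$\log Ee^{\eta S}\le2\epsilon\eta^2+ne^{-n/2}\le2\epsilon\eta^2+1 .$$

Let $\Lambda=2\epsilon\eta^2+1+\log(R/\mu)$, which is at least 1. Multiply the inequality $\eta S\le\Lambda-1+e^{\eta S-\Lambda}$ by $Y$ and take expectations. Equations 14–16 give

$$\eta n\epsilon(1-\epsilon)C\le(\Lambda-1)\mu+Re^{-\Lambda}Ee^{\eta S}\le\Lambda\mu .$$

Substituting $\eta$, $\mu$ and $R$,

$$\frac{\epsilon n^2}{8\kappa^2}\le1+\log\frac{6n^2M^2}{\kappa(1-\epsilon)}\le\log(12e\,n^2M^2)\le2\log(6nM).$$

This proves (a).

**Randomizing strategies:** If $p$ takes a value in $(0,1)$, then $\mathcal U=\{0,1\}^n$ and Eq. 8 is always an equality. Its right side is affine in each of the mutant's $n$ donation probabilities. The equality holds when these lie in $\{\epsilon,1-\epsilon\}$, so it also holds when they all equal 1 or all equal 0.

Take them all equal to 1 at a maximizer of $V$. Then $d\ge0$, and $\bar q_O,\bar q_I\le1-\epsilon$ gives

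$$\theta(B-C)(1-\epsilon-\Pi)\ge C\epsilon .$$

Take them all equal to 0 at a minimizer of $V$. Then $d\le0$, and $\bar q_O,\bar q_I\ge\epsilon$ gives

$$\theta(B-C)(\Pi-\epsilon)\ge C\epsilon .$$

Adding these inequalities yields $n-1+\alpha G\le(\kappa-1)(1-2\epsilon)/(2\epsilon)$. Hence $n<\kappa/(2\epsilon)$, which proves (b).

**Deterministic strategies:** If $p$ takes both values 0 and 1, the intention to help nobody belongs to $\mathcal U$. By Lemma 1, an ALLD mutant has advantage exactly zero. In terms of the limiting frequencies against that mutant, Eq. 1 gives

$$\theta B(\Pi-y_g)=C(\gamma y_r+\theta\Pi-\epsilon).$$

The right side is positive, because $y_r\ge\epsilon$ and, by irreducibility, $\Pi>\epsilon$. The frequencies do not depend on $B$ or $C$. So each of the countably many deterministic triples $(n,M,p)$ with $p$ non-constant can be robust for at most one ratio $B/C$. This proves (c). ∎

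### Bounded balances

Take $r=\rho$ and $s=\lambda$, so that $\Pi_0=1-\epsilon$. Fix an integer $L\ge1$. After each update in Eq. 6, truncate the balance to $[-L,L]$. Then round it randomly, without bias, to a neighboring multiple of $1/n$. The balance now takes $2nL+1$ values.

If truncation removes an amount $o_t$, it lowers the squared balance by at least $2L|o_t|$. Rounding adds variance at most $1/(4n^2)$. Equation 12 becomes

$$Ez_{t+1}^2\le Ez_t^2+v+\frac1{4n^2}-2L\,E|o_t| .$$

The long-run average of $E|o_t|$ is therefore at most

$$\omega=\frac{v+1/(4n^2)}{2L}.$$

So Eq. 13 holds with an additional error of at most $\omega$ in absolute value. Among residents this gives $0\le\Pi_0-\Pi\le\omega/\rho$. Against any mutant it gives $|e_r|,|e_g|\le\omega+o(1)$. Since $\chi(\lambda)=0$ implies $\theta(B-C)/\rho=Cn/\lambda+C(n-\theta)$, Eq. 7 yields

$$\Pi\ge1-\epsilon-\frac{\omega}{\rho},\qquad \Delta\le\frac{4Cn^2\omega}{1-\rho}.$$

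For fixed $\epsilon$, $\alpha G$, $B$ and $C$, both error terms are $O(n/L)$. For any fixed integer $b\ge1$, choosing $L=n^{b+1}$ makes them $O(n^{-b})$ with $O(\log n)$ bits of memory.
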